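# THE PRICE OF PASSING FROM BANDITS TO MDPS

Claude

*Autonomous unpublished manuscript*

### Similarity Information With and Without a Simulator

**Keywords:** reinforcement learning, Markov decision process, multi-armed bandit, similarity, sample complexity, regret

**Abstract:** This paper asks how well arbitrary similarity information about actions can be exploited in a Markov decision process with $S$ states, given only that it can be exploited in the stochastic bandit problems that arise in single states. With a simulator, essentially nothing is lost. We give an algorithm that finds a policy of nearly optimal average reward at the cost of $\widetilde O(S)$ bandit problems, using the bandit algorithms as black boxes. Online learning is provably harder. There are similarity models in which every bandit problem has regret $O(\sqrt n)$, but every learner has regret $\widetilde\Omega(S\sqrt T)$ instead of the familiar $\sqrt{ST}$. More generally, bandit regret $n^\alpha$ turns into $S^{2-2\alpha}T^\alpha$, and we give a matching upper bound for episodic problems. For general average reward problems we show that the exponent of $T$ is always preserved, and that the time needed to learn is quadratic in $S$.

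## 1 INTRODUCTION

Many kinds of side information are known to make bandit problems with large action sets tractable. Arms may come in groups with close rewards, or they may form a metric space (Kleinberg et al., 2008). Such results have mostly been carried over to Markov decision processes (MDPs) one at a time, see e.g. (Kar and Singh, 2025) for metric spaces. For groups, or *colors*, this was done in (Ortner, 2010). That paper proposed its passage from bandits to MDPs as a blueprint for more general similarity models. It also gave evidence that similarity of transition probabilities is harder to use than similarity of rewards.

Here we treat all similarity models at once. A state $s$ and a vector $v$ of state values define a *local bandit problem*, in which an action pays its reward plus the value of the next state. Our only assumption on the similarity information is that it makes these stochastic bandit problems learnable, with regret of order $n^\alpha$ after $n$ pulls. An $\varepsilon$-optimal arm is then found after some number $n_\varepsilon$ of pulls. Solving $S$ unrelated problems of this kind takes $Sn_\varepsilon$ samples, or costs regret of order $S^{1-\alpha}T^\alpha$ in $T$ steps. We ask whether an MDP with $S$ states costs more.

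The closest earlier work is (Even-Dar et al., 2002), where value iteration is simulated by calling a stochastic bandit algorithm in every state and every sweep. For average reward with bias span $H$, the usual reduction to discounting makes this scheme take order $H/\varepsilon$ sweeps. Thus a bandit rate of $\varepsilon^{-2}$ becomes $\varepsilon^{-3}$. Later reductions (Cheng et al., 2020; Jin et al., 2021; Kash et al., 2024) use learners that withstand *adversarial* payoffs. This is a stronger demand, and it can change the attainable rate (Kleinberg and Leighton, 2003). The general upper bounds of (Foster et al., 2021) involve the complexity of estimating a model, on which we assume nothing.

After fixing the setting in Section 2, we show in Section 3 that with a simulator $\widetilde O(Sn_\varepsilon)$ samples suffice (Theorem 4). No factor is paid for the number of sweeps, and no mixing assumption is needed. In this setting the blueprint works for every similarity model.

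In Section 4 we turn to online learning, where the answer is different. We construct similarity models on which every learner has regret $\widetilde\Omega(S^{2-2\alpha}T^\alpha)$, even for episodes of length three (Theorem 5). Thus an MDP can be as hard as $S^2$ of its bandit problems. For episodic MDPs we give an algorithm with the same dependence on $S$ and $T$ (Theorem 6). For general MDPs we obtain the optimal exponent of $S$ in the learning time and the optimal exponent of $T$ in the regret, though not in a single bound (Theorem 7 and Corollary 8).

## 2 SIMILARITY MODELS

We consider MDPs with a set $\mathcal S$ of $S\ge2$ states and pairwise disjoint finite action sets $A(s)$, whose sizes will play no role. The *outcome* of an action $a$ consists of a random reward in $[0,1]$ with mean $r(a)$ and a next state with distribution $p(a)$. For $v\in\mathbb R^{\mathcal S}$ let
$$q_v(a):=r(a)+p(a)\cdot v,\qquad q_v^*(s):=\max_{a\in A(s)}q_v(a).$$
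A *mixed action* is a distribution on one of the sets $A(s)$, and $q_v$ extends to it by linearity. Policies may use mixed actions.

**Assumption 1.** *For a known $H\ge1$ there are a number $\rho^*$ and a vector $h\in[0,H]^{\mathcal S}$ with $q_h^*=h+\rho^*$.*

Then $\rho^*$ is the optimal average reward from every state. Such a pair $(\rho^*,h)$ exists, for some $H$, in every weakly communicating MDP (Puterman, 1994).

A *description* of a state $s$ assigns an outcome distribution to each action in $A(s)$. A *similarity model* specifies for each state a set $\mathcal F(s)$ of descriptions, and the learner knows that the true one is among them. Colorings, Lipschitz conditions and parametric forms are all similarity models, whether they concern rewards or transitions.

In the *local bandit problem* $(s,v)$ the arms are the actions in $A(s)$. A pull reveals an outcome $(r,s')$ and has payoff $r+v(s')$.

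Throughout, $T$ is a known bound on the number of samples. We suppose that it exceeds $S$, $H$ and a suitable absolute constant, and we set $L:=\lceil\ln T\rceil$ and $W:=40H$.

**Assumption 2.** *There are known $\alpha\in[\frac12,1)$ and $C\ge1$ such that for each $s$ and each $v\in[0,W]^{\mathcal S}$ the learner has a bandit algorithm $\mathcal B(s,v)$ with the following property. Under every description in $\mathcal F(s)$, with probability at least $1-T^{-3}$ its arms $a_1,a_2,\dots$ satisfy*
$$\sum_{j\le n}\big(q_v^*(s)-q_v(a_j)\big)\le CHn^\alpha\quad\text{for all }n\le T.$$

For example, $A$ unrelated actions give $\alpha=\frac12$ and $C=O(\sqrt{AL})$. Actions in a $d$-dimensional cube whose outcome distributions are Lipschitz in total variation give $\alpha=\frac{d+1}{d+2}$.

Below, "w.h.p." means with probability $1-O(1/T)$. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $L$. For $\varepsilon\in(0,1]$ we put
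$$\Gamma:=(C+60\sqrt L)H,\qquad n_\varepsilon:=\big\lceil(\Gamma/\varepsilon)^{1/(1-\alpha)}\big\rceil .$$

We will use three concentration bounds. A *run* is an execution of some $\mathcal B(s,v)$, possibly interleaved with other steps. After $n$ pulls, let $\bar a$ be the uniform mixture of the arms pulled and $\hat q$ the average payoff. Payoffs lie in $[0,41H]$. Hence Assumption 2 and the Azuma–Hoeffding inequality show that with probability at least $1-3T^{-3}$, for all $n\le T$,
$$q_v^*(s),\ q_v(\bar a)\text{ and }\hat q\text{ differ pairwise by at most }\Gamma n^{\alpha-1}.\tag{1}$$
Our algorithms make pulls in at most $T$ runs, so w.h.p. (1) holds for all of them.

Next, let $\hat q_v(a)$ be the empirical version of $q_v(a)$ computed from $n_\varepsilon$ fresh outcomes of a mixed action $a$. If $v\in[0,W]^{\mathcal S}$ is independent of these outcomes, then Hoeffding's inequality gives for either sign and all $y>0$
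$$\mathbb P\big(\pm(\hat q_v(a)-q_v(a))>y\varepsilon\big)\le e^{-4Ly^2}.\tag{2}$$

Finally, let $Z_t\in[0,1]$ be adapted random variables with conditional means $z_t$. With probability at least $1-2T^{-3}$, all partial sums satisfy
$$\textstyle\sum Z_t\le2\sum z_t+3L\quad\text{and}\quad\sum z_t\le2\sum Z_t+6L.\tag{3}$$
This is the maximal inequality for the supermartingales $\exp\sum(Z_t-2z_t)$ and $\exp\sum(z_t/2-Z_t)$.

## 3 LEARNING WITH A SIMULATOR

A simulator returns a fresh outcome of any requested action. In this section we fix $\varepsilon\in(0,1]$, write $n:=n_\varepsilon$, and suppose that $T\ge c_0SnL^3$ for a sufficiently large absolute constant $c_0$. Note that $W/\varepsilon\le n\le T$.

### 3.1 Algorithm

Given a level $\rho\in[-21,1]$ and a discount factor $\gamma\in[0,1]$, the *advantage* of a mixed action $a$ in state $s$ is the affine function
$$g_a(v):=q_{\gamma v}(a)-\rho-v(s).$$
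We write $G_s(v):=\max_{a\in A(s)}g_a(v)$. The inequalities $g_a(v)\le0$ are the constraints of the usual linear program for the MDP.

The center of gravity method (Levin, 1965) needs only $O(SL)$ violated constraints to solve such a program. However, searching all states for each of them would take about $S^2n$ samples. Two observations remove the extra factor $S$.

First, in our applications there is an unknown distribution on states under which the mean violation is large for *every* candidate $v$. We can therefore learn where to search. For this we use the weights of Exp3 (Auer et al., 2002), in the spirit of the reweighting method of (Clarkson, 1995).

Second, if the violating states have little mass under this distribution, then their violations are large, and short runs detect them. We therefore choose the accuracy of each run at random. The resulting subroutine is shown in Figure 1.

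> **Input:** A convex body $\Omega\subseteq[0,W]^{\mathcal S}$, a level $\rho$, and a discount factor $\gamma$.
>
> **Initialization:** Set $I:=\lceil W/\varepsilon\rceil$, $J:=16SL$, $f:=\mathbf 1_\Omega$, and $w_s:=1$ for all $s$. Let $E$ be the empty list.
>
> **For** trials $t=1,\dots,120\,SIL$ **do**
>
> ▷ *Choose a test:* Let $v$ be the centroid of the measure with density $f$. Draw a state $s$ with probability $\xi_s:=\frac{w_s}{2\sum_{s'}w_{s'}}+\frac1{2S}$, and independently draw $i$ uniformly from $\{1,\dots,I\}$.
>
> ▷ *Run the bandit algorithm:* Run $\mathcal B(s,\gamma v)$ for $\lceil n/i^2\rceil$ pulls, obtaining $\bar a$ and $\hat q$. The trial is a *hit* if $\hat q-\rho-v(s)\ge4i\varepsilon$.
>
> ▷ *After a hit:* Append $\bar a$ to $E$, and multiply $w_s$ by $1+\frac1{2S\xi_s}$. From $n$ fresh outcomes of $\bar a$ compute the empirical version $\hat g_{\bar a}$ of $g_{\bar a}$. Multiply $f$ by $\exp\big(-(\hat g_{\bar a}/\varepsilon-1)_+\big)$. If $|E|=J$, return $E$.
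>
> If no list has been returned, report **failure**.

Figure 1: The subroutine SELECT$(\Omega,\rho,\gamma)$.

The main algorithm (Figure 2) first locates $\rho^*$. It then collects actions until every state has a good one. In the terms of (Ortner, 2010), it learns an action aggregation with $O(SL^2)$ mixed actions and solves the aggregated MDP.

> ▷ *Step 1:* By bisection find a multiple $\rho_0\in[0,1)$ of $\varepsilon$ such that SELECT$([0,2H]^{\mathcal S},\cdot\,,1)$ has succeeded at $\rho_0$ (or $\rho_0=0$) and has failed at $\rho_0+\varepsilon$ (or $\rho_0+\varepsilon\ge1$).
>
> Set $\rho:=\rho_0-21\varepsilon$, $\gamma:=1-\varepsilon/H$, $U:=\mathcal S$ and $E:=\varnothing$.
>
> ▷ *Step 2:* **While** $U\ne\varnothing$ **do**
>
> 1. Add to $E$ the output of SELECT$(\Omega_U,\rho,\gamma)$, where $\Omega_U$ is the set of all $v\in[0,W]^{\mathcal S}$ whose average over $U$ is at most $7H$.
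> 2. Draw $n$ fresh outcomes of each action in $E$, and compute the fixed point $\hat u$ of
> $$\hat\Phi v(s):=\min\Big\{W,\ \max\big\{0,\ \max_{a\in E(s)}\hat q_{\gamma v}(a)-\rho\big\}\Big\},$$
> where $E(s)$ consists of the actions in $E$ that belong to $s$, and $\max\varnothing=-\infty$.
> 3. Remove from $U$ all states with $\hat u(s)\ge3H$.
>
> ▷ *Output:* The policy $\pi$ with $\pi(s)\in\arg\max_{a\in E(s)}\hat q_{\gamma\hat u}(a)$.

Figure 2: The simulator algorithm.

### 3.2 Analysis

We use the following form of Grünbaum's theorem (Lovász and Vempala, 2007): a closed halfspace that contains the centroid of a log-concave probability density has mass at least $1/e$.

**Lemma 3.** *Apart from failures of (1), the following hold for a call of SELECT with probability $1-O(T^{-2})$.*

*(i) The call uses $O(SLn)$ samples.*

*(ii) If there is a distribution $\mu$ on $\mathcal S$, fixed before the call, with $\sum_s\mu_sG_s(v)\ge12\varepsilon$ for all $v\in\Omega$, then the call does not fail.*

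*(iii) If the call returns $E$, then $K:=\{u\in\Omega\mid g_a(u)\le0\text{ for all }a\in E\}$ has volume less than $\varepsilon^S$.*

*Proof.* (i) The mean of $1/i^2$ is at most $2/I$. By (3), the values $1/i^2$ sum to $O(SL)$ over all trials. Rounding adds at most $120SIL=O(SLn)$ samples, and the hits add at most $Jn$.

(ii) In a trial with index $i$, the error in (1) is at most $\varepsilon i^{2-2\alpha}\le i\varepsilon$. Let $X_t$ indicate that $G_s(v)\ge6i\varepsilon$ in trial $t$. Then $X_t=1$ implies a hit. Put $Z_t:=\mu_sX_t/(2S\xi_s)\in[0,1]$, where $s$ is the state drawn. Since $G_s(v)\le W+22\le6I\varepsilon$, the conditional mean of $Z_t$ is at least
$$\frac1{2S}\sum_s\mu_s\,\frac{G_s(v)/(6\varepsilon)-1}{I}\ \ge\ \frac1{2SI}.$$
If the call fails, all trials are carried out, and (3) gives $\sum_tZ_t\ge27L$.

On the other hand, each hit multiplies $\sum_sw_s$ by at most $1+1/S$. As $x\le\log_2(1+x)$ on $[0,1]$, the final weights satisfy
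$$\sum_tZ_t\le\sum_s\mu_s\log_2w_s\le\log_2\sum_sw_s\le\frac{\ln S+J/S}{\ln2}\le25L,$$
a contradiction.

(iii) The function $f$ remains log-concave. At a hit we have $g_{\bar a}(v)\ge3\varepsilon$ by (1), and hence $\hat g_{\bar a}(v)\ge2\varepsilon$ by (2). Thus $f$ is multiplied by at most $1/e$ on a halfspace containing its centroid, and $\int f$ shrinks by a factor of at most $1-\frac1e(1-\frac1e)<0.77$. At the end, $\int f\le0.77^JW^S$.

The set $K$ depends on the estimation errors, so we control these on average over $\Omega$. Let $Y_a(u):=(\hat g_a(u)-g_a(u))/\varepsilon$ and
$$M(u):=\exp\sum_{a\in E}(Y_a(u)-1)_+ .$$
For fixed $u$, by (2) each factor of $M(u)$ has conditional mean at most
$$1+\int_0^\infty e^{y}e^{-4L(1+y)^2}dy\le1+T^{-4}.$$
Hence $\mathbb EM(u)\le2$. By Markov's inequality, $\int_\Omega M\le2T^2W^S$ with probability at least $1-T^{-2}$. On $K$ we have $f\ge1/M$. The Cauchy–Schwarz inequality now gives
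$$\operatorname{vol}(K)^2\le\int_Kf\int_KM\le2T^2\,0.77^J\,W^{2S}<\varepsilon^{2S},$$
where the last step uses $J=16SL$ and $W/\varepsilon\le T$. $\square$

We now follow the main algorithm.

*Step 1.* Let $\mu$ be a stationary distribution of a policy that is greedy for $h$. For $\gamma=1$ and any $v$, the advantages of this policy have $\mu$-average $\rho^*-\rho$. By Lemma 3(ii), failure at level $\rho$ therefore implies $\rho^*<\rho+12\varepsilon$.

On the cube $h+[0,\varepsilon]^{\mathcal S}$, all advantages are at most $\rho^*-\rho+\varepsilon$. By Lemma 3(iii), success therefore implies $\rho^*>\rho-\varepsilon$. It follows that $\rho_0-\varepsilon\le\rho^*\le\rho_0+13\varepsilon$, so the level used in Step 2 satisfies
$$20\varepsilon\le\rho^*-\rho\le34\varepsilon.\tag{4}$$

*Step 2.* Let $V$ be the fixed point of the monotone contraction $v\mapsto q^*_{\gamma v}-\rho$. By (4) and $(1-\gamma)H=\varepsilon$, this map does not decrease $h+19H$ and does not increase $h+34H$. Hence
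$$19H\le V\le35H.$$
Let $\mu$ be the normalized discounted occupancy measure of a policy that is optimal for this discounted problem, started uniformly in $U$. By telescoping, the $\mu$-average of its advantages at $v$ equals $1-\gamma$ times the average of $V-v$ over $U$. On $\Omega_U$ this is at least $12\varepsilon$, so SELECT does not fail.

Define $\Phi$ like $\hat\Phi$ with $q$ in place of $\hat q$, and let $u$ be its fixed point. Since $\Phi V\le V$, we have $u\le35H$. Thus the truncation at $W$ is inactive, and $g_a(u)\le0$ for all $a\in E$. The vector $u$ is independent of the fresh outcomes, so (2) gives $\|\hat\Phi u-u\|_\infty\le\varepsilon$. As $\hat\Phi$ is a $\gamma$-contraction,
$$\|\hat u-u\|_\infty\le H.\tag{5}$$

The cube $u+[H,H+\varepsilon]^{\mathcal S}$ lies in $[0,W]^{\mathcal S}$, and on it $g_a\le-(1-\gamma)H+\varepsilon=0$ for all $a\in E$. By Lemma 3(iii) it is not contained in $\Omega_U$. Hence the average of $u$ over $U$ exceeds $5H$. Since $u\le35H$, at least a fraction $1/35$ of the states in $U$ have $u(s)\ge4H$, and by (5) these are removed. So the loop ends after $O(L)$ rounds.

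*The output.* A state has $u(s)\ge2H$ when it is removed, and $u$ can only grow with $E$. Thus $\hat u\ge H>0$ in the last round. It follows that every $E(s)$ is nonempty and
$$\hat q_{\gamma\hat u}(\pi(s))\ge\hat u(s)+\rho .$$

To handle the dependence of $\hat u$ on the samples we use the absorbing state argument of (Agarwal et al., 2020b). For $x\in[0,W]$, let $\hat u^{s,x}$ be the fixed point of $\hat\Phi$ with its coordinate $s$ replaced by the constant $x$. This vector is independent of the outcomes drawn in $s$. It is $1$-Lipschitz in $x$ in the maximum norm, and it equals $\hat u$ for $x=\hat u(s)$.

Apply (2) to $\gamma\hat u^{s,x}$ in all rounds, for all $a\in E(s)$ and all multiples $x\in[0,W]$ of $\varepsilon$. This shows that w.h.p. $|\hat q_{\gamma\hat u}(a)-q_{\gamma\hat u}(a)|\le3\varepsilon$ for all $a\in E$. Since $\hat u\ge0$, we obtain
$$q_{\hat u}(\pi(s))\ge\hat u(s)+\rho-3\varepsilon\quad\text{for all }s.$$
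Summing along a trajectory and using (4), the average reward of $\pi$ is at least $\rho^*-37\varepsilon$.

There are $O(L)$ calls of SELECT, and each of the $O(L)$ rounds of Step 2 samples $O(SL^2)$ actions $n$ times. We have proved the following.

**Theorem 4.** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1]$ and $T\ge c_0Sn_\varepsilon L^3$. Then w.h.p. the simulator algorithm uses $O(Sn_\varepsilon L^3)$ samples and returns a stationary policy whose average reward is at least $\rho^*-37\varepsilon$ from every initial state.*

**Remark:** For $A$ unrelated actions per state the bound is $\widetilde O(SAH^2/\varepsilon^2)$, while $\Omega(SAH/\varepsilon^2)$ samples are necessary (Wang et al., 2022). So the dependence on $S$, $A$ and $\varepsilon$ is optimal already in this case.

## 4 ONLINE LEARNING

Now the learner follows a single trajectory. Its *regret* is $T\rho^*-\mathbb E\sum_{t\le T}r_t$, where $r_t$ is the reward at step $t$.

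We call an MDP *episodic* if its states are partitioned into $H$ known layers, the first of which consists of the initial state $s_0$, and every action leads to the next layer, cyclically. In this case we take $T$ to be a multiple of $H$. Let $V^*(s)$ be the optimal expected reward from $s$ until the end of the episode. Assumption 1 then holds with $\rho^*=V^*(s_0)/H$ and $h(s)=V^*(s)+(k-1)\rho^*$ for $s$ in layer $k$.

### 4.1 A Lower Bound

A bandit algorithm that works for one fixed $v$ has no reason to distinguish a transition distribution from a small random sample of it, since both give nearly the same average of $v$. For exploration, however, the sample is a poor substitute. In the following construction, solving all local bandit problems once reveals only polylogarithmically many new states. The learner therefore has to solve all of them about $S$ times.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds. Let $\alpha\in[\frac12,1)$, $C\ge1$ and $S\ge L^2/c$, and let $T\ge S^2C^{1/(1-\alpha)}$ be a multiple of $3$. Then there is a similarity model of episodic MDPs with $S$ states and $H=3$ that satisfies Assumption 2, such that every learner has regret at least*
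$$\frac{c\,C}{L^2}\,S^{2-2\alpha}\,T^\alpha$$
*on some MDP of this model.*

*Proof.* We define the model, verify Assumption 2, and then bound the regret.

*States.* The second layer is a set $X$ and the third is $Y\cup\{y_0\}$, where $|X|,|Y|\ge S/3$. States outside $X$ have a single action. From $s_0$ the next state is uniform on $X$. The states $s_0$ and $y_0$ pay $0$, and each state in $Y$ pays a fixed unknown reward in $\{0,1\}$.

*Blocks.* Here $W=120$. Let $\Delta_i:=2^{-i}/8$ and $K:=\lfloor S/(3072\,W^2L^2)\rfloor\ge1$. For each *level* $i\ge0$ and each multiple $k\in\{1,\dots,K\}$ of $4^i$ there is a *block* with *release time* $k$. It is a list of $2W^2L/\Delta_i^2$ elements of $Y$. There are at most $2K$ blocks, on at most $L$ levels, and their total length is at most $128W^2L^2K\le|Y|/8$.

*Moves.* A *move* consists of a distribution $d$ on the third layer and a penalty. There are three kinds:

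- the *idle move*, concentrated on $y_0$, with penalty $0$;
- for each block of level $i$, its empirical distribution, with penalty $\Delta_i$;
- the *uniform move*, uniform on $Y$, with penalty $0$.

We order the moves with the idle move first, then the blocks by release time, and the uniform move last. Ties are broken in a fixed way. The *score* of a move under $v$ is $d\cdot v$ minus its penalty. For $0\le i\le L$, let $\kappa(v,i)$ be the first move whose score is within $2\Delta_i$ of the maximum.

As $v$ ranges over $[0,W]^{\mathcal S}$, the map from $i$ and the contents of the blocks to $\kappa(v,i)$ takes only finitely many forms. Let $\mathcal V$ contain one vector for each form.

*Actions.* Put
$$n_1:=\frac{7T}{KS},\qquad\sigma_i:=\frac{\Delta_i}{\sqrt{n_1}},\qquad\ell:=6L,$$
$$m:=\lceil2048\,n_1L\rceil,\qquad n_2:=(\ell+1)m,\qquad\eta:=\frac{C}{200\,n_2^{1-\alpha}}.$$
Since $n_2\ge T/S^2$, we have $\eta\le1$.

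For each $x\in X$, $v\in\mathcal V$ and $0\le i\le L$ there is a *lock* $(x,v,i)$ with a password in $\{0,1\}^\ell$. By convention, bit $0$ of every password is $0$. The actions in $x$ are the tuples $(v,i,z,l)$ with $z\in\{0,1\}^\ell$ and $0\le l\le\ell$. Such an action has the following outcome.

- If $i\ge1$ and $z$ is the password of $(x,v,i-1)$, the action *opens* that lock and performs the move $\kappa(v,i-1)$. Otherwise it performs the idle move.
- With probability $\eta$ the next state is drawn from the distribution of the move. Otherwise it is $y_0$.
- Independently, the reward is $\eta$ with probability $\frac12-\text{penalty}-\sigma_i\beta$, and $0$ otherwise. Here $\beta$ is bit $l$ of the password of $(x,v,i)$.

We say that the action *touches* the lock $(x,v,i)$ and, if $i\ge1$, the lock $(x,v,i-1)$. The set $\mathcal F(x)$ consists of the descriptions given by all choices of blocks and passwords.

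*Assumption 2 holds.* For any value vector, the mean payoff of an action is a common constant plus $\eta(\text{score}-\sigma_i\beta)$. Let $v\in\mathcal V$ represent the given value vector, so that both select the same moves.

The bandit algorithm works in stages $i=0,1,\dots$. In stage $i$ it pulls $(v,i,z,l)$ exactly $4^im$ times for each $l$. Here $z$ is the password found in the previous stage, and is arbitrary in stage $0$. It declares bit $l$ to be $1$ if the frequency of nonzero rewards for $l$ is more than $\sigma_i/2$ below that for $0$. The stages up to $L$ cover $T$ pulls.

By Hoeffding's inequality, a given frequency deviates from its mean by $\sigma_i/4$ or more with probability at most $2e^{-m/(512n_1)}\le2T^{-4}$. Hence all passwords found are correct with probability at least $1-T^{-3}$.

In that case a pull in stage $0$ has regret at most $121\eta$, and a pull in stage $i\ge1$ has regret at most $\eta(2\Delta_{i-1}+\sigma_i)\le\eta2^{-i}$. If the $j$th pull belongs to stage $i$, then $j\le4^{i+1}n_2$, so that
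$$2^{-i}\le\min\big\{1,2\sqrt{n_2/j}\big\}\le2(n_2/j)^{1-\alpha}.$$
The regret after $n$ pulls is therefore at most $484\,\eta\,n_2^{1-\alpha}n^\alpha\le CHn^\alpha$.

*A random MDP.* Draw all block entries and all passwords independently and uniformly, using the same blocks in all states of $X$. Let $y\in Y$ pay $0$ if it occurs in some block, and $1$ otherwise.

If $v$ is the indicator of the paying states, then $\kappa(v,0)$ is the uniform move. So every $x$ has an action with expected reward at least $\eta(\frac12+\frac78)$ until the end of the episode. An action that does not perform the uniform move gives at most $\eta/2$.

We show that with probability at least $\frac12$ the learner never performs the uniform move. Its regret, averaged over the MDP, is then at least $\frac12\cdot\frac{7\eta}8\cdot\frac T3$. As $n_2=O(TL^4/S^2)$, this proves the theorem.

*An auxiliary process.* We reveal the blocks gradually, as in lower bounds for parallel optimization (Nemirovski, 1994). Split the episodes into phases $0,\dots,K-1$ of at most $T/K$ consecutive episodes each. Run the learner in an environment that differs from the true one in two ways. All states in $Y$ pay $0$. In phase $k$, the move $\kappa(v,i)$ is computed without the blocks released after $k$, and if the result is the uniform move, the idle move is used instead.

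In this process, the history up to the end of phase $k$ is independent of the blocks released after $k$. Write $\bar v$ for the average of $v$ over $Y$, and consider three events.

(a) Whenever an action with vector $v$ is chosen in phase $k$, every block of any level $i$ released after $k$ has its score in $[\bar v-2\Delta_i,\bar v]$.

(b) No state of $X$ is visited more than $n_1$ times in one phase.

(c) No lock of any level $i$ is opened during its first $4^in_1$ touches.

By independence and Hoeffding's inequality, (a) fails with probability at most $T\cdot2K\cdot2T^{-4}$. In (b) the expected number of visits is at most $3T/(KS)$, and $T/(KS)\ge3L$. So by (3), (b) fails with probability at most $2KST^{-3}$.

For (c), consider the $j$th lock to be touched, and condition on the history up to the choice of the action that first touches it. This fixes the level $i$, while the password is still uniform. Compare the process with one in which this lock never opens and its bits do not affect any reward. There the password is independent of the learner's actions, so it is tried with probability at most $T2^{-\ell}$.

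Stop both processes when the correct password is tried or the first $4^in_1$ touches are used up. Until then they differ only in at most $4^in_1$ Bernoulli variables. Their parameters differ by at most $\sigma_i$, and lie in $[\frac38,\frac12]$ in the comparison process. The likelihood ratio therefore has second moment at most $(1+5\sigma_i^2)^{4^in_1}\le e^{5/64}<2$. By Cauchy–Schwarz, the lock is opened too early with probability at most $(2T2^{-\ell})^{1/2}\le2T^{-3/2}$. At most $T$ locks are touched. Hence (a), (b) and (c) hold together with probability at least $\frac12$.

Assume that they do. Suppose that a lock $(x,v,i)$ is first touched in phase $k_0$ and is opened in phase $k$. By (b) and (c) we have $k\ge k_0+4^i$. So some block of level $i$ has its release time in $(k_0,k]$.

By (a), no block released after $k_0$ scores more than the uniform move, whose score is $\bar v$. Thus deleting the blocks released after $k$ does not change the maximal score. This maximum is attained by the idle move, by a block released by $k_0$, or by the uniform move. In the last case, the block of level $i$ just mentioned is within $2\Delta_i$ of it. In all cases the true move $\kappa(v,i)$ is the idle move or a block released by $k$, and it agrees with the move of the auxiliary process.

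These moves lead only to states that pay $0$ in the true MDP. Consequently, if both processes are driven by the same random variables, they coincide on (a), (b) and (c), and the uniform move is never performed. $\square$

**Remark:** The theorem applies to all learners, not only to black-box reductions. For $\alpha=\frac12$ it gives regret $\widetilde\Omega(S\sqrt T)$. In particular, the adversarial bandit guarantee with which V-learning (Jin et al., 2021) attains order $\sqrt{ST}$ cannot be weakened to a stochastic one.

### 4.2 Episodic MDPs

We now match Theorem 5. The bound to be proved is trivial for $T<(SHL)^2$, so let $T\ge(SHL)^2$. Put
$$m:=\lceil T/(HS)\rceil,\qquad P:=S^{1-\alpha}(3T/S)^\alpha.$$
Then $m\ge6L$, $S+Hm\le3T/S$ and $P\ge HL$.

#### 4.2.1 Algorithm

The bandit algorithms have to be restarted whenever the values change, and we can afford about $S$ restarts. The algorithm in Figure 3 therefore recomputes the values of all states together, by backward induction as in (Bagnell et al., 2003).

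To reach the states it replays earlier policies from a weighted archive, which is a policy cover in the sense of (Agarwal et al., 2020a). The weights are chosen so that replay causes little regret and each addition to the archive doubles some count, similarly to the doubling criterion of (Jaksch et al., 2010).

> **Initialization:** The archive is empty, and $N(s):=1$ for all $s$.
>
> **For** epochs $1,2,\dots$ set $v:=0$ and carry out the batches $k=H,H-1,\dots,0$.
>
> ▷ *Batch $k\ge1$:* Start a new run of $\mathcal B(s,v)$ in each state $s$ of layer $k$. Go through the archive and select each policy independently with probability equal to its weight. For each selected policy play one episode: follow that policy in the layers before $k$, let the run choose the action in layer $k$, and follow $\pi$ afterwards.
>
> Then, for each state $s$ of layer $k$ with $n(s)\ge1$ pulls, set
> $$\pi(s):=\bar a,\qquad v(s):=\min\{H,\ \hat q+\Gamma n(s)^{\alpha-1}\}.$$
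> If $n(s)=0$, set $v(s):=H$ and choose $\pi(s)$ arbitrarily.
>
> ▷ *Batch $0$:* Play $\pi$ for $m$ episodes.
>
> ▷ *Abort rule:* Let $\nu(s)$ count the visits to $s$ in the current batch. Suppose that after some episode $\sum_s\nu(s)N(s)^{\alpha-1}\ge10P$. Then put $\lambda:=\min_{s:\nu(s)>0}N(s)/\nu(s)$, archive the policy of each episode of this batch with weight $\lambda$, replace $N$ by $N+\lambda\nu$, and start a new epoch.

Figure 3: The online algorithm for episodic MDPs.

Each run fixes its next arm before an episode begins, so every episode follows a well-defined policy.

#### 4.2.2 Analysis

We assume that (1) and all instances of (3) used below hold. There are $O(T)$ such instances, so this is the case w.h.p. For actions of the last layer, $q_v(a)$ is to be read as $r(a)$. This is what their runs see, since $v(s_0)=0$ at that time.

*Size of the archive.* Let $\Lambda$ be the sum of the values $\lambda$ over the aborts so far. We show by induction that $\Lambda\le\frac14$ and that no batch has more than $m$ episodes.

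If this has been true so far, the total weight of the archive is at most $m/4$. By (3), a batch that replays the archive then has at most $m/2+3L\le m$ episodes. As long as $\Lambda\le1$ we have $\sum_sN(s)\le S+Hm$, and thus by concavity
$$\textstyle\sum_sN(s)^\alpha\le P.\tag{6}$$
At an abort, $\lambda\nu\le N$ gives $10P\lambda\le\sum_sN(s)^\alpha\le P$. So $\lambda\le\frac1{10}$, and (6) still holds afterwards. Since $(1+x)^\alpha\ge1+0.4x$ on $[0,1]$, the abort increases the left side of (6) by at least $4P\lambda$. Summing over all aborts gives $4P\Lambda\le P$, which completes the induction.

Each abort doubles some $N(s)$, and at most $S$ epochs are completed. Hence there are $O(SL)$ epochs and $O(HSL)$ batches.

*Accuracy of the values.* Let $\bar N(s)$ be the weighted sum, over the archive, of the probabilities of visiting $s$. Applying (3) to each aborted batch gives $N(s)\le1+2\bar N(s)+L$. Applying it to a completed batch for the layer of $s$ gives $\bar N(s)\le2n(s)+6L$. Thus $N(s)\le18L\max\{n(s),1\}$.

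Put $b(s):=10\Gamma\sqrt L\,N(s)^{\alpha-1}$, so that $b(s)\ge2\Gamma\max\{n(s),1\}^{\alpha-1}$. By (1) and backward induction, all states in the layers completed in the current epoch satisfy
$$V^*(s)\le v(s)\le q_v(\pi(s))+b(s).\tag{7}$$

*Loss of a batch.* The *loss* of a policy is $V^*(s_0)$ minus its expected reward in one episode. It equals the expected sum of the nonnegative gaps $V^*(s_j)-q_{V^*}(a_j)$ over the layers $j$. For a policy played in batch $k$, call the part with $j<k$ its *head* and the rest its *tail*.

By (7), the tail is at most the conditional expectation of
$$q_v^*(s_k)-q_v(a_k)+\sum_{j>k}b(s_j),$$
where the first difference is omitted for $k=0$. These random variables lie in $[0,11H\Gamma\sqrt L]$. By (1) and the abort rule, their sum over a batch is at most
$$\Gamma\sum_sn(s)^\alpha+10\Gamma\sqrt L\,(10P+H)=O(\Gamma\sqrt L\,P).$$
By (3) and $P\ge HL$, the tails in a batch also sum to $O(\Gamma\sqrt L\,P)$.

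The head of a policy is at most the loss of the archived policy that it follows. Let $D$ be the weighted total loss of the final archive, which bounds that of every earlier archive. By (3), the heads in a batch sum to at most $2D+3HL$. So every batch has total loss at most
$$2D+O(\Gamma\sqrt L\,P).$$
But the archive consists of batches whose weights $\lambda$ sum to at most $\frac14$. Therefore $D\le\frac14\big(2D+O(\Gamma\sqrt L\,P)\big)$, that is, $D=O(\Gamma\sqrt L\,P)$.

The regret is the expected total loss, to which the failure event contributes $O(1)$. Multiplying the loss of a batch by the number of batches yields the following result.

**Theorem 6.** *In episodic MDPs that satisfy Assumption 2, the algorithm of Figure 3 has regret*
$$O\big(H\,\Gamma\,L^{3/2}\,S^{2-2\alpha}\,T^\alpha\big).$$

Together with Theorem 5, this shows that for episodes of bounded length the worst-case regret over all similarity models is $\widetilde\Theta(CS^{2-2\alpha}T^\alpha)$.

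### 4.3 General MDPs

Without episodes, earlier trajectories cannot be replayed. We proceed instead by testing candidates for $\rho^*$ and $h$.

**Theorem 7.** *Under Assumptions 1 and 2, for each $\varepsilon\in(0,1]$ with $n_\varepsilon\le T$ there is a learner with regret*
$$O\Big(\varepsilon T+\varepsilon\,S^2n_\varepsilon\,L\,\min\{H/\varepsilon,\ SL\}\Big).$$

*Proof.* Write $n:=n_\varepsilon$, so that $\Gamma j^\alpha\le\varepsilon(j+n)$ for all $j$. We assume (1). By Assumption 1 and the Azuma–Hoeffding inequality, we may also assume that any $t$ consecutive steps give total reward at most $t\rho^*+\varepsilon(t+n)$. Both hold w.h.p.

*Phases.* A *phase* with level $\rho\in[0,1]$ and vector $v\in[0,H]^{\mathcal S}$ starts a new run of $\mathcal B(s,v)$ in every state and lets these runs choose the actions. It ends as soon as the $j$ payoffs observed so far in some state $s$ sum to less than $j(v(s)+\rho-2\varepsilon)-\varepsilon n$. We then call $s$ *refuted*.

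Before the last step, the reverse inequality holds in every state. Summing over the states, the values $v$ telescope. Hence the first $t$ steps of a phase give reward at least
$$t(\rho-2\varepsilon)-S\varepsilon n-H-1\ \ge\ t(\rho-2\varepsilon)-2S\varepsilon n.\tag{8}$$

If $s$ is refuted, then (1) gives $q_v^*(s)<v(s)+\rho-\varepsilon$. We also have $h(s)+\rho^*=q_h^*(s)\le q_v^*(s)+\max(h-v)$. So for $\rho\le\rho^*$, a refuted state satisfies
$$h(s)-v(s)<\max(h-v)-\varepsilon.\tag{9}$$

*Testing a level.* We give two rules for choosing the vectors of successive phases. For each we bound the number of refutations in case $\rho\le\rho^*$.

The first rule starts from the constant vector $H$ and lowers $v(s)$ by $\varepsilon$ when $s$ is refuted. By (9) it maintains $v\ge h$. So there are at most $SH/\varepsilon$ refutations.

The second rule maintains a set $\Omega$, initially $[0,H]^{\mathcal S}$. A vector $v$ divides it into the cells $\{u\in\Omega\mid s\in\arg\max(u-v)\}$, one for each state $s$. (Cells of this shape are used for fixed point computation in (Chen et al., 2024).) For $u$ uniform on $\Omega$, choose $v$ to minimize
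$$\mathbb E\max(u-v)+\frac1S\sum_sv(s).$$
This function is convex and differentiable. It is unchanged by adding constants to $v$, and it tends to infinity with the span of $v$. So a minimizer exists, and since the gradient vanishes there, all cells have equal volume. In particular they are nonempty. Hence $v$ has span at most $H$ and may be shifted into $[0,H]^{\mathcal S}$.

When a state is refuted, its cell is deleted from $\Omega$. By (9), points within $\varepsilon/2$ of $h$ in the maximum norm are never deleted. So there are at most $S^2\ln(2H/\varepsilon)\le S^2L$ refutations.

Let $Q:=\min\{SH/\varepsilon,S^2L\}$ and $B:=2(Q+1)S\varepsilon n$. The *test* of $\rho$ runs phases according to the better rule. It *rejects* when there have been more than $Q$ refutations, or when the first rule would produce a negative entry. Thus it rejects only if $\rho>\rho^*$. By (8), its first $t$ steps give reward at least $t(\rho-2\varepsilon)-B$.

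*Finding the level.* The learner maintains an interval of some width $\omega$ that contains $\rho^*$, starting with $[0,1]$. While $\omega>24\varepsilon$, it tests the midpoint $\rho$ for at most $t:=\lceil16B/\omega\rceil$ steps. If the test rejects, then $\rho^*<\rho$. Otherwise
$$t\rho^*+\varepsilon t+B\ge t(\rho-2\varepsilon)-B,$$
so that $\rho^*\ge\rho-\omega/4$. In either case a quarter of the interval is discarded.

There are $O(L)$ such tests, and each has regret $O(B)$ plus $2\varepsilon$ per step. For the remaining time the learner tests the lower endpoint of the interval, which is never rejected. The total regret is at most $26\varepsilon T+O(BL)$. $\square$

Thus the regret per step is $O(\varepsilon)$ after $\widetilde O(S^2n_\varepsilon H/\varepsilon)$ steps. By Theorem 5, the factor $S^2$ cannot be replaced by a smaller power of $S$. Choosing $\varepsilon:=\Gamma(S^3/T)^{1-\alpha}$ gives the following bound, which is trivial if this value exceeds $1$.

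**Corollary 8.** *Under Assumptions 1 and 2 there is a learner with regret $O\big(\Gamma L^2S^{3-3\alpha}T^\alpha\big)$.*

## 5 DISCUSSION AND PROBLEMS

Our results bear out both suggestions of (Ortner, 2010). Every similarity model that can be exploited in the local bandit problems can be exploited in the MDP, with the same exponent of $\varepsilon$ or $T$. With a simulator, the MDP costs no more than one bandit problem per state, up to logarithmic factors. Online, where the transitions also decide which states the learner gets to see, it can cost $S$ bandit problems per state.

The main question left open is the dependence on $S$ in Corollary 8. For general MDPs, the best factor in front of $T^\alpha$ lies between $S^{2-2\alpha}$ and $S^{3-3\alpha}$. We expect the former to be correct, but we lack a substitute for the replay used in Section 4.2. We have not optimized the dependence on $H$, and we have counted samples only, without regard to the cost of computing centroids and volumes.

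The model of Theorem 5 is artificial. It has very large action sets, and its hard MDPs have small bias span but large diameter. It would be interesting to know whether a small diameter helps, and which natural similarity models show a gap between learning online and learning with a simulator.

## REFERENCES

Agarwal, A., Henaff, M., Kakade, S., and Sun, W. (2020a). PC-PG: Policy cover directed exploration for provable policy gradient learning. In *Adv. Neural Inf. Process. Syst. 33*.

Agarwal, A., Kakade, S., and Yang, L. F. (2020b). Model-based reinforcement learning with a generative model is minimax optimal. In *Proceedings of COLT 2020*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32:48–77.

Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. (2003). Policy search by dynamic programming. In *Adv. Neural Inf. Process. Syst. 16*.

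Chen, X., Li, Y., and Yannakakis, M. (2024). Computing a fixed point of contraction maps in polynomial queries. In *Proceedings of STOC 2024*.

Cheng, C.-A., Tachet des Combes, R., Boots, B., and Gordon, G. (2020). A reduction from reinforcement learning to no-regret online learning. In *Proceedings of AISTATS 2020*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499.

Even-Dar, E., Mannor, S., and Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. In *Proceedings of COLT 2002*, pages 255–270.

Foster, D. J., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600.

Jin, C., Liu, Q., Wang, Y., and Yu, T. (2021). V-learning – a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

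Kar, A. and Singh, R. (2025). Provably adaptive average reward reinforcement learning for metric spaces. In *Proceedings of UAI 2025*.

Kash, I. A., Reyzin, L., and Yu, Z. (2024). Slowly changing adversarial bandit algorithms are efficient for discounted MDPs. In *Proceedings of ALT 2024*.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *Proceedings of FOCS 2003*, pages 594–605.

Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *Proceedings of STOC 2008*, pages 681–690.

Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6:286–290.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463.

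Ortner, R. (2010). Exploiting similarity information in reinforcement learning: Similarity models for multi-armed bandits and MDPs. In *Proceedings of ICAART 2010*.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

Wang, J., Wang, M., and Yang, L. F. (2022). Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603.
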